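# Headroom Determines the Approximability of Weakly Submodular Maximization under Arbitrarily Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the submodularity ratio $\gamma$ of a monotone objective suffices to approximate its maximum under an unbounded number of budget constraints. The answer depends on the *headroom* $\eta$, the fraction of a budget that is sure to remain after one element is bought. Suppose that the cost functions have extended curvature at most $\alpha$ and that each element appears in at most $k$ constraints. We give a polynomial-time algorithm with ratio $\gamma^2\eta(1-\alpha)/(33k)$. Conversely, for every $\gamma<1$, beating $\eta(1-\alpha)/(1-\alpha\eta)$ takes exponentially many queries, even for disjoint constraints. Thus, for fixed $\gamma<1$, the optimal ratio under disjoint knapsack constraints is $\Theta(\eta)$, whereas for $\gamma=1$ it is at least a constant. When individual costs are small, our algorithm comes arbitrarily close to $1-e^{-\gamma(1-\alpha)}$, and the required smallness does not depend on the number of constraints. We apply the results to sensor scheduling and client selection. In particular, Kalman filter sensor scheduling without headroom is NP-hard to approximate within a polynomial factor, even when $\gamma$ is arbitrarily close to one.

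## 1 Introduction

Let $S=S_1\cup\dots\cup S_n$ be a finite ground set. Let $f:2^S\to\mathbb R_{\ge0}$ and $h_i:2^{S_i}\to\mathbb R_{\ge0}$ be monotone nondecreasing, and let $H_i>0$ be budgets. Ye, Liu, Chi and Gupta [1] proposed

$$\max_{A\subseteq S} f(A)\quad\text{s.t.}\quad h_i(A\cap S_i)\le H_i,\ \ \forall i\in[n], \tag{P1}$$

as a common model for sensor scheduling and for client selection in federated learning. In these applications $f$ is usually not submodular, but its submodularity ratio $\gamma$ can be bounded. The number $n$ of constraints can be large, since a sensor schedule has one budget for each time step.

For simple constraints, guarantees degrade gradually as $\gamma$ drops below one. Under a cardinality constraint the optimal ratio is $1-e^{-\gamma}$ [2, 3]. Under a matroid constraint there are guarantees that depend only on $\gamma$ [4, 5], and the one in [5] tends to $1-1/e$ as $\gamma\to1$. For submodular objectives, moreover, any number of knapsack constraints can be handled with ratio $\Omega(1/k)$ if each element appears in at most $k$ of them [8, 9].

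One might therefore expect (P1) to admit a guarantee in terms of $\gamma$ and the curvature of the costs, at least when the sets $S_i$ are disjoint. Neither guarantee in [1] has this form. The first also involves the curvature and the diminishing return ratio of $f$, and the second involves quantities determined by the run of the algorithm. We show that no guarantee of the expected form exists, and we identify a single additional parameter of the constraints that restores one.

Our contributions are the following. First, we give an algorithm for (P1) whose ratio is linear in the headroom and independent of $n$ and $|S|$ (Theorem 1). For small costs it nearly attains $1-e^{-\gamma(1-\alpha)}$ (Theorem 2). Second, we prove that the linear dependence on the headroom is necessary for every $\gamma<1$ (Theorem 3). The optimal ratio is therefore discontinuous at $\gamma=1$. Third, we show that the obstruction occurs for the Kalman filter objective itself (Theorem 4). Finally, we obtain the optimal ratio under the latency constraints of [1] when transmission times are small, without the assumption made there on computation times.

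**Notation.** We write $[n]=\{1,\dots,n\}$, $x(C)=\sum_{v\in C}x_v$, and $(K)_r=K(K-1)\cdots(K-r+1)$. The indicator vector of $A$ is $\mathbf 1_A$, and $\delta_v(A)=f(A\cup\{v\})-f(A)$. An optimal solution to (P1) is denoted by $A^\star$, and $f^\star=f(A^\star)$.

## 2 Preliminaries

**Definition 1** ([2, 1]). The function $f$ has *submodularity ratio* at least $\gamma$ if, for all $A,B\subseteq S$,

$$\sum_{v\in B}\delta_v(A)\ge\gamma\big(f(A\cup B)-f(A)\big). \tag{1}$$

A function $h$ has *extended curvature* at most $\alpha$ if, for all $A,B$ and all $v\notin A\cup B$,

$$h(A\cup\{v\})-h(A)\ge(1-\alpha)\big(h(B\cup\{v\})-h(B)\big). \tag{2}$$

The case $\gamma=1$ is submodularity. The case $\alpha=0$ gives knapsack constraints.

**Definition 2.** An instance of (P1) has *overlap* $k$ if each element lies in at most $k$ of the sets $S_i$. It has *headroom* $\eta\in[0,1)$ if $h_i(\{v\})\le(1-\eta)H_i$ for all $i$ and all $v\in S_i$.

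All functions are accessed through value oracles. An algorithm has ratio $\beta$ if it always returns a feasible set and the expected value of that set is at least $\beta f^\star$.

We use three standard facts from probability.

**(F1) Mecke formula** [13]. Let $X$ be a Poisson process with finite nonatomic intensity measure $m$, and let $\varphi\ge0$. Summing over ordered $r$-tuples $p$ of distinct points of $X$,
$$\mathbb E\sum_p\varphi(p,X\setminus p)=\int\mathbb E\,\varphi(p,X)\,m^r(dp).$$

**(F2) Finner's inequality** [14]. Let the events $E_1,\dots,E_L$ be determined by independent random variables, each of which affects at most $d$ of the events. Then $\Pr(\bigcap_lE_l)\le\prod_l\Pr(E_l)^{1/d}$.

**(F3) Loss networks** [15, 16]. Fix finitely many subsets of $S$, each with capacity $K$. Calls of each type $v\in S$ arrive in independent Poisson streams of rate $y_v$. A call is accepted if every subset containing its type has fewer than $K$ calls in progress, and it then lasts one time unit. Starting from the empty state, the numbers of calls in progress converge in law to independent Poisson variables with means $y_v$, conditioned on respecting all capacities.

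## 3 Approximation Algorithms and Their Limits

The following assumption holds throughout.

**Assumption 1.** We have $f(\emptyset)=h_i(\emptyset)=0$ and $0<h_i(\{v\})\le H_i$ for $v\in S_i$. The function $f$ satisfies (1) and every $h_i$ satisfies (2), for known $\gamma\in(0,1]$ and $\alpha\in[0,1)$.

Elements that are infeasible on their own can be deleted, so the upper bound on $h_i(\{v\})$ loses no generality.

### 3.1 A Rounding Algorithm for the General Case

The algorithm keeps a weight $w_{iv}$ for each $v\in S_i$, equal to the largest marginal cost of $v$ under $h_i$ seen so far. It also keeps a point $x$ in the polytope

$$P(w)=\Big\{x\in[0,1]^S:\ \sum_{v\in S_i}w_{iv}x_v\le\frac{H_i}{1-\alpha},\ \forall i\in[n]\Big\}.$$

Its parameters are reals $\theta\ge1$ and $W>0$, integers $K\ge r\ge1$, and a number of rounds $N$. We set

$$T=\frac W{\theta+1},\qquad \xi=\frac{k(r+1)W^r}{\gamma\,(K)_r},\qquad \omega=\gamma(1-\xi),\qquad U=\frac{|S|}\gamma\max_vf(\{v\}). \tag{3}$$

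By (1), $f(S)\le U\le|S|f^\star/\gamma$. We may assume $U>0$.

*Slots.* For each $i$, scan $S_i$ in nonincreasing order of $w_{iv}$. Cut it into consecutive groups, called slots, closing a slot $C$ as soon as $x(C)\ge\theta$. Every slot satisfies $Tx(C)\le W$, and each element lies in at most $k$ slots.

*Rounding.* Call a finite set of points in $S\times[0,T]$ *admissible* if at most $K$ of them lie in $C\times[0,T]$, for every slot $C$. Let $X$ be the Poisson process on $S\times[0,T]$ with intensity $x_v\,dt$, conditioned on being admissible. Define

$$A_t=\{v:\ (v,s)\in X\text{ for some }s\le t\}.$$

**Algorithm 1.**

1. Set $w_{iv}\leftarrow h_i(\{v\})$, $x\leftarrow0$ and $A^{\rm out}\leftarrow\emptyset$. Repeat steps 2–6 for $N$ rounds, and return $A^{\rm out}$.
2. Form the slots and sample $X$.
3. If $A_T$ is feasible and $f(A_T)>f(A^{\rm out})$, set $A^{\rm out}\leftarrow A_T$.
4. Draw $t\in[0,T]$ with density proportional to $e^{\omega t}$. Set $g_v\leftarrow\delta_v(A_t)$ for all $v$.
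5. For each $i$, build $A_T\cap S_i$ one element at a time, in the scan order of $S_i$. Whenever the marginal cost of $v$ exceeds $w_{iv}$, raise $w_{iv}$ to that cost.
6. Replace $x$ by the Euclidean projection of $x+g/(U\sqrt N)$ onto $P(w)$.

Step 6 is a convex quadratic program, and Lemma 2 in Appendix A implements step 2. Below, "polynomial time" means expected time polynomial in $|S|$, $n$, $1/\gamma$, $1/(1-\alpha)$, and $1/\eta$ or $1/\varepsilon$.

**Theorem 1.** *For instances of (P1) with overlap $k$ and headroom $\eta>0$, the parameters of Algorithm 1 can be chosen so that it runs in polynomial time and*

$$\mathbb Ef(A^{\rm out})\ge\frac{\gamma^2\,\eta\,(1-\alpha)}{33\,k}\,f^\star .$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is*

$$\nu=\Omega\Big(\frac{(1-\alpha)\,\varepsilon^3}{k\ln(2k/(\gamma\varepsilon))}\Big)$$

*with the following property. For instances of (P1) with overlap $k$ in which $h_i(\{v\})\le\nu H_i$ for all $i$ and $v\in S_i$, the parameters of Algorithm 1 can be chosen so that it runs in polynomial time and*

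$$\mathbb Ef(A^{\rm out})\ge(1-\varepsilon)\big(1-e^{-\gamma(1-\alpha)}\big)f^\star .$$

The proofs are in Appendix A, and we describe the main idea here. For a submodular objective, rounding succeeds if each element is blocked with small probability, in a monotone way [9]. This argument fails under (1), because an element may have most of its marginal value in the rare outcomes where it is blocked. We compare each such outcome with the outcome obtained by deleting $r$ points from the full slot. Inequality (1) bounds the blocked marginal by $r+1$ marginals in the smaller outcome. Since $X$ is a conditioned Poisson process, the probabilities of the two outcomes are related exactly, however the slots overlap. It follows that blocked elements carry at most a fraction $\xi$ of the total marginal value.

Several ingredients come from earlier work. The slots follow Shmoys and Tardos [17]. Step 6 is online gradient ascent [18], and the exponential density in step 4 comes from non-oblivious search [19, 20]. A comparison of marginals before and after deleting one element appears in [5]. The analysis of the sampler is a form of disagreement percolation [21].

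**Remark 1.** Enlarging every budget by the factor $1/(1-\eta)$ creates headroom $\eta$. Theorem 1 therefore applies to every instance satisfying Assumption 1 if this overrun is allowed.

### 3.2 Limits for Every Submodularity Ratio below One

**Theorem 3.** *Fix $\gamma\in(0,1)$, $\alpha\in[0,1)$ and $\eta,\varepsilon\in(0,1)$. The following hold for randomized algorithms, even when the constraints are given explicitly. Here $c>0$ depends only on the fixed parameters.*

*(a) On instances with disjoint sets $S_i$ and headroom $\eta$, no algorithm making at most $e^{c|S|}$ queries has ratio*
$$\frac{\eta(1-\alpha)}{1-\alpha\eta}+\varepsilon .$$

*(b) Fix $k$, suppose $\eta\le1/3$, and let $D=k/(\eta(1-\alpha))$. On instances with overlap $k$ and headroom $\eta$, no algorithm making at most $e^{c|S|}$ queries has ratio*
$$\frac{13\gamma}{1-\gamma}\cdot\frac{\ln(1+2D)}D .$$

*(c) On instances with disjoint knapsack constraints and no headroom, no algorithm making polynomially many queries has ratio $n^{-1+\varepsilon}$ or ratio $|S|^{-1/2+\varepsilon}$.*

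The proof is in Appendix B. It starts from the observation that a soft minimum of counting functions can have submodularity ratio arbitrarily close to one, however many functions it involves. Such an objective can require cheap elements from every budget and, at the same time, many expensive elements. A budget that pays for an expensive element has only its headroom left for cheap ones. We then plant a solution that is exempt from this conflict and hide it from the oracle, in the manner of [22].

**Corollary 1.** *For disjoint sets $S_i$, $\gamma<1$ and $0<\eta\le1/2$, the optimal polynomial-time ratio for (P1) lies between $\gamma^2\eta(1-\alpha)/33$ and $2\eta(1-\alpha)$.*

For fixed $\gamma<1$, $\eta\le1/3$ and growing overlap, Theorem 3(b) shows that Theorem 1 is optimal up to a factor $O(\ln D)$.

### 3.3 Comparisons to Existing Results

First, consider the guarantees in [1]. By Theorem 3(c), their additional parameters cannot simply be removed, whatever polynomial-time algorithm is used. Theorem 1 replaces them by $\eta$ and $k$, which can be read from the constraints in advance.

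Second, consider disjoint knapsack constraints. For $\gamma=1$ a constant ratio is attainable without headroom [8]. For every $\gamma<1$, Theorem 3(a) limits the ratio to $\eta$. This differs from the cardinality and matroid cases [2, 5], where the submodular guarantee is recovered as $\gamma\to1$. Feldman and Ward [6] found a related discontinuity for the standard greedy algorithm under a partition matroid. In their setting other algorithms do achieve a constant ratio, whereas Theorem 3 applies to all algorithms.

Third, consider small costs. For $\alpha=0$, Theorem 2 is optimal up to $\varepsilon$. Indeed, no polynomial-query algorithm beats $1-e^{-\gamma}$ by a constant under a cardinality constraint [3], and cardinality bounds below $1/\nu$ can be handled by enumeration. For submodular objectives, guarantees under packing constraints with small costs appear in [9, 10]. For weakly submodular objectives, rounding has been a recognized obstacle [7, 5]. Theorem 2 covers, for example, the intersection of $k$ partition matroids whose capacities exceed a constant depending on $k$, $\gamma$ and $\varepsilon$. Already for $k=1$ and $\gamma<1$, it improves on the ratio $1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ of [5] for such matroids. For unit capacities the ratio of [5] is better than ours. A bicriteria guarantee of the form $1-e^{-(1-\alpha)}$, for a submodular objective and one supermodular cost, is given in [11].

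## 4 Specific Application Settings

### 4.1 Sensor Scheduling

Consider the system $z_{j+1}=F_jz_j+u_j$, where $z_0,u_0,u_1,\dots$ are independent zero-mean Gaussian vectors with positive definite covariances. A sensor $v$ available at time $j\le\ell$ reports $a_v^\top z_j$ plus independent Gaussian noise, scaled to have unit variance. As in [1], let $f_s(A)$ be the reduction in the mean square error of the Kalman estimate of $z_\ell$ obtained from the sensors in $A$. Let $\rho=\max_v\operatorname{Var}(a_v^\top z_j)$ be the largest signal-to-noise ratio of a single sensor.

The next bound is the analogue for filtering of a known bound in Bayesian experimental design [3].

**Proposition 1.** *The function $f_s$ is monotone and has submodularity ratio at least $1/(1+\rho)$.*

*Proof.* Stack $z_0,u_0,\dots,u_{\ell-1}$ into a vector $Z$. Then $z_\ell=\Gamma Z$ for a matrix $\Gamma$, and sensor $v$ measures $\bar a_v^\top Z$ for a vector $\bar a_v$. Let $\Sigma_A\preceq\Sigma_\emptyset$ be the covariance of $Z$ given the sensors in $A$. For $B$ disjoint from $A$, let $G$ have columns $\bar a_v$, $v\in B$. Then
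$$\Sigma_A-\Sigma_{A\cup B}=\Sigma_AG(I+G^\top\Sigma_AG)^{-1}G^\top\Sigma_A\preceq\Sigma_AGG^\top\Sigma_A .$$
Hence $f_s(A\cup B)-f_s(A)\le\sum_{v\in B}\|\Gamma\Sigma_A\bar a_v\|^2$. By the same identity, the gain of a single sensor $v$ equals $\|\Gamma\Sigma_A\bar a_v\|^2/(1+\bar a_v^\top\Sigma_A\bar a_v)$. The denominator is at most $1+\rho$. ∎

Theorem 1 thus gives the ratio $\eta(1-\alpha)/(33k(1+\rho)^2)$, with no further dependence on the horizon or the state dimension. A budget for each time step gives $k=1$. Adding an energy budget for each physical sensor gives $k=2$. The next theorem, proved in Appendix C, shows that the headroom assumption cannot be dropped.

**Theorem 4.** *Fix $\gamma<1$ and $\varepsilon\in(0,1)$. It is NP-hard to maximize $f_s$ within ratio $\ell^{-1+\varepsilon}$ under one knapsack constraint per time step, even on instances where $f_s$ has submodularity ratio at least $\gamma$.*

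The inapproximability results in [12] concern minimizing the steady-state error under one budget. Theorem 4 concerns the error reduction, in a regime where the greedy algorithm would attain nearly $1-1/e$ under a cardinality constraint.

### 4.2 Client Selection under Latency Constraints

In the latency model of [1], a client or sensor $v$ computes for time $c_v$ and then occupies a shared channel for time $\tau_v>0$. The selected clients transmit in increasing order of $c_v$, and all must finish by time $H$. Write $d_v=H-c_v>0$. The finishing time of $A$ is $\max_{v\in A}\big(c_v+\sum_{u\in A:\,c_u\ge c_v}\tau_u\big)$. Hence $A$ is feasible exactly when

$$\sum_{u\in A:\ d_u\le d}\tau_u\le d\qquad\text{for all }d>0. \tag{4}$$

The analysis in [1] assumes that differences in computation time are smaller than transmission times, which bounds the extended curvature. The following result needs no such assumption. It applies to any objective satisfying (1).

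**Proposition 2.** *(a) For $\varepsilon\in(0,1)$ there is $\nu'=\Omega(\varepsilon^4/\ln(2/(\gamma\varepsilon)))$ such that the ratio $(1-\varepsilon)(1-e^{-\gamma})$ is attainable in polynomial time under any number of latency constraints on disjoint sets, provided that $\tau_v\le\nu'd_v$ for all $v$.*

*(b) Without a condition on $\tau_v$, for every $\gamma<1$, no polynomial-query algorithm has ratio $|S|^{-1/2+\varepsilon}$ for all objectives satisfying (1), even under one latency constraint.*

*Proof.* (a) Take $\sigma,K,\theta$ and the other parameters from the proof of Theorem 2, with $k=1$ and $\alpha=0$. Thus $\theta=(1+\sigma)^2K$. Set $\nu'=\sigma^2/(2\theta)$.

Run Algorithm 1 without step 5, using the linear relaxation of (4) as the polytope. Split the elements of each constraint into bands $(1+\sigma)^j\le d_v<(1+\sigma)^{j+1}$, $j\in\mathbb Z$. Form slots within each band, with weights $\tau_v$. By Lemma 3 in Appendix A, it remains to show that $A_T$ is always feasible.

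Fix $d$ with $(1+\sigma)^J\le d<(1+\sigma)^{J+1}$. The bands $j\le J$ have total fractional load at most $(1+\sigma)d$. By (8), the selected elements outside the first slots of these bands have load at most $(K/\theta)(1+\sigma)d=d/(1+\sigma)$. Those in the first slots have load at most
$$\sum_{j\le J}K\nu'(1+\sigma)^{j+1}\le\frac{\theta\nu'd}\sigma\le\frac{\sigma d}{1+\sigma}.$$
Adding the two bounds gives (4).

(b) The instances of Theorem 3(c) consist of blocks, each with one large element and $M$ small ones. The only restriction is that a large element excludes the small elements of its block. Set $d^{(0)}=0$, $L_j=M(d^{(j-1)}+1)$ and $d^{(j)}=d^{(j-1)}+L_j$. In block $j$, let $d_v=d^{(j)}$, and let $\tau_v$ be $L_j$ for the large element and $L_j/M$ for the small ones. A set obeying the restriction has load at most $L_j$ in block $j$, so it satisfies (4). A set violating the restriction in block $j$ has load at least $L_j+L_j/M>d^{(j)}$ there. The two feasible families therefore coincide. ∎

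## 5 Conclusion

With many budgets, no submodularity ratio below one guarantees a constant approximation by itself, and this is so even for Kalman filtering. For bounded overlap and curvature, any fixed headroom restores a constant ratio. For disjoint constraints and fixed $\gamma<1$, we determined the dependence on small headroom and on curvature up to a constant factor. We did not determine the exact dependence on $\gamma$, and a logarithmic gap remains when the overlap grows. We also made no attempt to optimize the running time.

## Appendix A. Proofs of Theorems 1 and 2

The first two lemmas concern one round, with $x$ and the slots fixed. A slot is *full* if $X$ has exactly $K$ points in it. Let $\Phi(t)=\mathbb Ef(A_t)$ and $b_v(t)=\mathbb E\,\delta_v(A_t)$.

**Lemma 1.** *The function $\Phi$ is absolutely continuous, $\Phi(0)=0$, and for almost every $t$,*
$$\Phi'(t)\ge(1-\xi)\sum_vx_vb_v(t).$$

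*Proof.* Let $m$ be the measure $x_v\,dt$. Subsets of admissible sets are admissible. Applying (F1) to the unconditioned process and dividing by the probability of admissibility therefore gives, for our conditioned process,

$$\mathbb E\sum_p\varphi(p,X\setminus p)=\int\mathbb E\big[\varphi(p,X)\,\mathbb 1\{X\cup p\text{ admissible}\}\big]\,m^r(dp). \tag{5}$$

This identity holds for tuples of any length $r$.

The value $f(A_t)$ is the sum of the marginal gains of the points of $X$ up to time $t$, taken in time order. So (5) for single points yields

$$\Phi(t)=\int_0^t\sum_vx_v\,\mathbb E\big[\delta_v(A_s)\,\mathbb 1\{\text{no slot containing }v\text{ is full}\}\big]\,ds. \tag{6}$$

Now fix $t$, a slot $C$ and $v\in C$. Take an ordered $r$-tuple $p$ of distinct points of $X$ in $C$, with elements $u_1,\dots,u_r$. Let $A'$ be the set $A_t$ computed from $X\setminus p$. Then $A'\subseteq A_t\subseteq A'\cup\{u_1,\dots,u_r\}$. By monotonicity and (1),

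$$\delta_v(A_t)\le f(A'\cup\{v,u_1,\dots,u_r\})-f(A')\le\frac1\gamma\Big(\delta_v(A')+\sum_{l=1}^r\delta_{u_l}(A')\Big).$$

If $C$ is full, there are $(K)_r$ such tuples. Sum over the tuples, apply (5), and bound the indicator in (5) by one. This gives

$$\mathbb E\big[\delta_v(A_t)\mathbb 1\{C\text{ full}\}\big]\le\frac{T^r}{\gamma(K)_r}\Big(x(C)^r\,b_v(t)+r\,x(C)^{r-1}\sum_{u\in C}x_ub_u(t)\Big).$$

Multiply by $x_v$, sum over $v\in C$, and use $Tx(C)\le W$:

$$\sum_{v\in C}x_v\,\mathbb E\big[\delta_v(A_t)\mathbb 1\{C\text{ full}\}\big]\le\frac{(r+1)W^r}{\gamma(K)_r}\sum_{v\in C}x_vb_v(t).$$

Each element lies in at most $k$ slots, so the sum of the left side over all slots is at most $\xi\sum_vx_vb_v(t)$. The lemma follows from (6) and a union bound. ∎

Let $\pi$ be the probability that a Poisson process of rate $W$ on an interval of length two has at least $K-2$ points in some subinterval of length one. We will require

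$$4kW\,\pi^{1/(2k)}\le\tfrac12. \tag{7}$$

**Lemma 2.** *Suppose that (7) holds and $T\le1$. For any integer $L\ge1$, one can sample an admissible set whose law is within total variation distance $k|S|2^{1-L}$ of the law of $X$, in expected time polynomial in $L$, $k$ and $|S|$.*

*Proof.* Run the loss network of (F3), with the slots as subsets and with rates $y_v=Tx_v$. Start it empty at time $-L$ and stop at time $0$. Give the calls then in progress independent uniform times in $[0,T]$. If the numbers of calls had the limiting law in (F3), the result would have exactly the law of $X$.

It therefore suffices to compare this run with one started at an arbitrary earlier time, using the same arrivals. Call an arrival a *disagreement* if exactly one run accepts it. Arrivals before $-L$ count as rejected in the shorter run.

A *box* is a set $C\times(j-2,j]$, where $C$ is a slot and the integer $j$ is the *level* of the box. A box is *crowded* if it contains at least $K$ arrivals within one time unit. Each point lies in at most $2k$ boxes, and each box has intensity at most $2W$.

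Consider a disagreement at time $s>-L$. Some slot $C$ containing its type is then at capacity in exactly one run. Hence $C\times(s-1,s)$ contains at least $K$ arrivals, including an earlier disagreement. Both disagreements lie in the crowded box $C\times(\lceil s\rceil-2,\lceil s\rceil]$.

Suppose the runs differ at time $0$. Repeating this step gives a sequence of crowded boxes from level $0$ to a level at most $1-L$, in which consecutive boxes share an arrival. Take a shortest such sequence. Consecutive levels differ by at most one, so it has at least $L$ boxes. Let $B_1,\dots,B_L$ be the first $L$, and choose arrivals $q_l\in B_l\cap B_{l+1}$ for $l<L$.

By minimality, the boxes are distinct, and $q_l$ lies in no box of the sequence other than $B_l$ and $B_{l+1}$. So the $q_l$ are distinct, and after deleting them each box still has at least $K-2$ arrivals within one time unit.

For $L$ fixed distinct boxes, (F2) shows that all of them have $K-2$ arrivals within one time unit with probability at most $\pi^{L/(2k)}$. Let $m'$ be the arrival intensity. By (F1), the runs differ with probability at most

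$$\pi^{L/(2k)}\sum_{B_1,\dots,B_L}\ \prod_{l<L}m'(B_l\cap B_{l+1}).$$

There are at most $k|S|$ choices of $B_1$ at level $0$, and $\sum_{B'}m'(B\cap B')\le4kW$ for every box $B$. The bound is therefore at most $k|S|\,(4kW\pi^{1/(2k)})^{L-1}\le k|S|2^{1-L}$. ∎

The next lemma uses only two properties of the slots: $Tx(C)\le W$, and each element lies in at most $k$ of them.

**Lemma 3.** *Suppose that $\xi<1$, $T\le1$ and (7) holds. Suppose also that every polytope used in step 6 lies in $[0,1]^S$ and contains $\mathbf 1_{A^\star}$, and that $A_T$ is infeasible in at most $N_0$ rounds. Let $\beta=1-e^{-\omega T}$ and $\varepsilon'\in(0,1)$. Then Algorithm 1 attains*
$$\mathbb Ef(A^{\rm out})\ge(1-\varepsilon')\beta f^\star$$
*with $N$ and $L$ polynomial in $|S|$, $k$, $N_0$, $1/\gamma$, $1/\beta$ and $1/\varepsilon'$.*

*Proof.* Assume first that sampling is exact. Condition on the state at the start of a round, and let $\psi(t)=\omega e^{\omega t}/(e^{\omega T}-1)$ be the density in step 4. By (1) and monotonicity, $\langle g,\mathbf 1_{A^\star}\rangle\ge\gamma(f^\star-f(A_t))$. By Lemma 1, $\mathbb E\langle g,x\rangle\le(\gamma/\omega)\int_0^T\psi\,\Phi'\,dt$. Hence

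$$\mathbb E\langle g,\mathbf 1_{A^\star}-x\rangle\ge\gamma f^\star-\gamma\int_0^T\psi\Big(\Phi+\frac{\Phi'}\omega\Big)dt=\gamma\Big(f^\star-\frac{\Phi(T)}\beta\Big).$$

The equality holds because the integrand is the derivative of $e^{\omega t}\Phi(t)/(e^{\omega T}-1)$.

Let $x^+$ be the next iterate, and let $a=1/(U\sqrt N)$. Projection does not increase the distance to $\mathbf 1_{A^\star}$, and $\|g\|^2\le|S|U^2$. So

$$\|x^+-\mathbf 1_{A^\star}\|^2\le\|x-\mathbf 1_{A^\star}\|^2-2a\langle g,\mathbf 1_{A^\star}-x\rangle+a^2|S|U^2 .$$

Summing over the rounds shows that the average of $\langle g,\mathbf 1_{A^\star}-x\rangle$ is at most $|S|U/\sqrt N$. Thus the expected average of $f(A_T)$ is at least $\beta\big(f^\star-|S|U/(\gamma\sqrt N)\big)$. Infeasible rounds contribute at most $N_0U/N$ to this average. Since $U\le|S|f^\star/\gamma$, the choice

$$N\ge\max\Big\{\Big(\frac{3|S|^2}{\gamma^2\varepsilon'}\Big)^2,\ \frac{3N_0|S|}{\gamma\beta\varepsilon'}\Big\}$$

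gives $\mathbb Ef(A^{\rm out})\ge(1-2\varepsilon'/3)\beta f^\star$.

Finally, use Lemma 2 with $Nk|S|2^{1-L}\le\beta\varepsilon'/3$. The exact and approximate executions can be coupled to agree except with this probability. The output value always lies in $[0,f^\star]$, so the further loss is at most $\beta\varepsilon'f^\star/3$. ∎

We need three observations in order to apply Lemma 3.

First, each $w_{iv}$ is a marginal cost of $v$ with respect to some set. Adding the elements of $A^\star\cap S_i$ one at a time and using (2) gives $(1-\alpha)\sum_{v\in A^\star\cap S_i}w_{iv}\le H_i$. So $\mathbf 1_{A^\star}\in P(w)$ in every round.

Second, (2) gives $h_i(\{v\})\le w_{iv}\le h_i(\{v\})/(1-\alpha)$. For $\sigma>0$, call a round *stable* if step 5 raises no weight by a factor greater than $1+\sigma$. The number of unstable rounds is at most
$$N_0=\frac{k|S|\ln(1/(1-\alpha))}{\ln(1+\sigma)}.$$
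It is thus enough to show that $A_T$ is feasible in stable rounds. From here on, $w$ denotes the weights at the start of the round.

Third, let $C_1,C_2,\dots$ be the slots of $S_i$ in scan order. Each element of $C_{j+1}$ has weight at most $\theta^{-1}\sum_{u\in C_j}w_{iu}x_u$, since $x(C_j)\ge\theta$. Therefore

$$\sum_{v\in(A_T\cap S_i)\setminus C_1}w_{iv}\le\frac K\theta\sum_{u\in S_i}w_{iu}x_u\le\frac{KH_i}{(1-\alpha)\theta}. \tag{8}$$

*Proof of Theorem 1.* Choose
$$K=r=1,\qquad\sigma=1,\qquad W=\frac\gamma{8k},\qquad\theta=\frac2{\eta(1-\alpha)}.$$
Then $\xi=1/4$ and $T\le1$. Condition (7) holds because $4kW\le1/2$.

In a stable round, the first element of $A_T\cap S_i$ in scan order costs at most $(1-\eta)H_i$. All later elements lie outside $C_1$. By (8), their marginal costs sum to at most $2H_i/((1-\alpha)\theta)=\eta H_i$. So $A_T$ is feasible.

Let $D=k/(\eta(1-\alpha))\ge1$. Since $k(\theta+1)\le3D$, we have $\omega T\ge\gamma^2/(32D)$. Using $1-e^{-y}\ge y(1-y/2)$, we get $\beta\ge\frac{63}{64}\cdot\frac{\gamma^2}{32D}$. Lemma 3 with $\varepsilon'=1/100$ gives the ratio $\gamma^2/(33D)$. ∎

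*Proof of Theorem 2.* Let $\sigma=\varepsilon/8$. For an integer $r\ge3$, set

$$W=\frac r\sigma,\qquad K=\lceil(1+\sigma)W\rceil+r+2,\qquad\theta=\frac{(1+\sigma)^2K}{1-\alpha},\qquad\nu=\frac\sigma\theta .$$

Both $(K)_r$ and $(K-3)_r$ are at least $((1+\sigma)W)^r$. In particular,
$$\xi\le k(r+1)(1+\sigma)^{-r}/\gamma .$$

In the event defining $\pi$, some point has at least $K-3$ predecessors within one time unit. By (F1) and Markov's inequality for the $r$th factorial moment,

$$\pi\le2W\Pr\big(\mathrm{Poisson}(W)\ge K-3\big)\le\frac{2W\cdot W^r}{(K-3)_r}\le2W(1+\sigma)^{-r}.$$

Hence some $r=O\big(\sigma^{-1}k\ln(2k/(\gamma\sigma))\big)$ ensures both $\xi\le\sigma$ and (7). This gives the stated order of $\nu$.

Every weight satisfies $w_{iv}\le\nu H_i/(1-\alpha)$, and $A_T$ has at most $K$ elements in $C_1$. So in a stable round, (8) gives

$$h_i(A_T\cap S_i)\le(1+\sigma)\frac{KH_i}{1-\alpha}\Big(\nu+\frac1\theta\Big)=H_i .$$

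Finally, $W\le K\le(1+3\sigma)W$ and $\theta+1\le(1+\sigma)\theta$. Thus
$$1\ge T\ge\frac{1-\alpha}{(1+\sigma)^3(1+3\sigma)}\ge(1-6\sigma)(1-\alpha),$$
and $\omega T\ge(1-7\sigma)\gamma(1-\alpha)$. By concavity, $\beta\ge(1-7\sigma)(1-e^{-\gamma(1-\alpha)})$. Lemma 3 with $\varepsilon'=\sigma$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

Throughout this appendix, $\lambda=(1-\gamma)/\gamma>0$.

**Lemma 4.** *For any finite nonempty family of sets $B_J\subseteq S$ and any $c_0>0$, the function*
$$g(A)=-\frac1\lambda\ln\Big(c_0\sum_Je^{-\lambda|A\cap B_J|}\Big)$$
*is monotone and satisfies (1).*

*Proof.* Fix $A$. Draw $J$ with probability proportional to $e^{-\lambda|A\cap B_J|}$, and let $q_v=\Pr(v\in B_J)$. For $C$ disjoint from $A$, Jensen's inequality gives
$$g(A\cup C)-g(A)=-\frac1\lambda\ln\mathbb E\,e^{-\lambda|C\cap B_J|}\le\sum_{v\in C}q_v .$$
For a single $v\notin A$, the gain is
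$$-\frac1\lambda\ln\big(1-(1-e^{-\lambda})q_v\big)\ge\frac{1-e^{-\lambda}}\lambda\,q_v\ge\frac{q_v}{1+\lambda}=\gamma q_v .\qquad∎$$

An *$(M,M_0)$-block* consists of one large element and $M$ small elements, with constraints of its own that have three properties:

- The large element alone is feasible.
- The set of all $M$ small elements is feasible.
- A feasible set containing the large element has at most $M_0$ small elements.

**Lemma 5.** *Let $b\ge3$ and $R\ge1$ be integers. Let the constraints consist of $RbM$ disjoint copies of an $(M,M_0)$-block, and suppose that*
$$p_0:=\frac{4|S|}{1-\gamma}\,e^{-2R/b^2}\le1 .$$
*Then every algorithm making at most $Q$ queries has, on some objective satisfying Assumption 1, ratio at most*

$$\frac{M_0+\big(\ln(bM+1)+1/R\big)/\lambda}{(1-2/b)M}+(Q+1)p_0. \tag{9}$$

*Proof.* *The reference objective.* Divide the blocks into $R$ groups of $bM$ blocks. Each group has $bM+1$ *test sets*: the set of small elements of each block, and the set of all large elements of the group. Let $J$ range over all choices of one test set per group, and let $B_J$ be the union of the chosen sets. Define $g$ as in Lemma 4, with $c_0=(bM+1)^{-R}$, so that $g(\emptyset)=0$.

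Let $A$ be feasible. In each group, either $A$ has no large element, or it has at most $M_0$ small elements in some block. So $|A\cap B_J|\le RM_0$ for some $J$, and

$$g(A)\le R\Big(M_0+\frac{\ln(bM+1)}\lambda\Big). \tag{10}$$

*The planted solution.* Let $Y$ consist of $M$ blocks from each group, chosen uniformly and independently across groups. Let $O_Y$ contain the large elements of the blocks in $Y$ and the small elements of all other blocks. This set is feasible. It meets every test set in exactly $M$ elements, except for the small sets of the blocks in $Y$, which it misses.

Call $J$ *bad* if $O_Y$ misses more than $2R/b$ of its test sets. For fixed $J$ and random $Y$, the groups produce misses independently, each with probability at most $1/b$. The same holds for fixed $Y$ and uniform $J$. In both cases, Hoeffding's inequality shows that $J$ is bad with probability at most $e^{-2R/b^2}$.

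Define $g_Y$ as $g$, with the same $c_0$, but omit the bad $J$ from the sum. Then $g_Y\ge g$ and $g_Y(O_Y)\ge(1-2/b)RM$. Put $\zeta=1/(\lambda|S|)$ and $\chi=(1-\gamma)\zeta/2$, and define

$$f_0(A)=\zeta|A|+g(A),\qquad f_Y(A)=\zeta|A|+\phi(A),\qquad\phi=\max\{g,\ g_Y-\chi\}.$$

Since $\chi\le\zeta$, we have

$$f_Y(O_Y)\ge(1-2/b)RM. \tag{11}$$

*The objectives are valid.* For $f_0$ this follows from Lemma 4. The function $f_Y$ is monotone, and $g_Y-\chi\le\phi\le g_Y$. For nonempty $C$ disjoint from $A$, Lemma 4 applied to $g_Y$ gives

$$\begin{aligned}\sum_{v\in C}\big(f_Y(A\cup\{v\})-f_Y(A)\big)&\ge(\zeta-\chi)|C|+\gamma\big(g_Y(A\cup C)-g_Y(A)\big)\\&\ge(\zeta-2\chi)|C|+\gamma\big(\phi(A\cup C)-\phi(A)\big).\end{aligned}$$

As $\zeta-2\chi=\gamma\zeta$, this is (1) for $f_Y$.

To check that $f_Y(\emptyset)=0$, let $\Pr_A$ be the law of $J$ proportional to $e^{-\lambda|A\cap B_J|}$. Then
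$$g_Y(A)-g(A)=-\frac1\lambda\ln\big(1-\Pr\nolimits_A(J\text{ bad})\big).$$
Since $1-e^{-\lambda\chi}\ge\lambda\chi/2=(1-\gamma)/(4|S|)$, it follows that

$$\Pr\nolimits_A(J\text{ bad})\le\frac{1-\gamma}{4|S|}\quad\Longrightarrow\quad f_Y(A)=f_0(A). \tag{12}$$

The law $\Pr_\emptyset$ is uniform and $p_0\le1$. Hence $f_Y(\emptyset)=0$ for every $Y$.

*The planted solution is hidden.* For fixed $A$, the law $\Pr_A$ does not depend on $Y$. So $\mathbb E_Y\Pr_A(J\text{ bad})\le e^{-2R/b^2}$. By Markov's inequality and (12), $f_Y(A)\ne f_0(A)$ with probability at most $p_0$.

Fix the random choices of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)p_0$ over $Y$, the function $f_Y$ agrees with $f_0$ on all queried sets and on the output. In that case the algorithm returns the same set on $f_Y$, and by (10) and (11) its ratio is at most the first term of (9). Otherwise its ratio is at most one. Averaging over the random choices and over $Y$ proves the lemma. ∎

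*Proof of Theorem 3.* All budgets below equal one. In (a) and (b) we fix $b$ and $M$ and let $R\to\infty$. Then $|S|=RbM(M+1)$ is linear in $R$, and $(Q+1)p_0\to0$ for $Q\le e^{R/b^2}=e^{c|S|}$.

(a) Let $\mu=\eta(1-\alpha)/(1-\alpha\eta)$. Each block has one constraint. The large element adds $1-\eta$ to the cost, and $j$ small elements together add

$$\frac\eta{\mu M}\Big(\min\{j,\mu M\}+(1-\alpha)\max\{j-\mu M,0\}\Big).$$

This expression equals $\eta$ at $j=\mu M$ and equals $1$ at $j=M$. So we have an $(M,\lfloor\mu M\rfloor)$-block. Its extended curvature is at most $\alpha$, and it has headroom $\eta$ when $M$ is large. Choosing first $b$, then $M$, then $R$ large makes (9) smaller than $\mu+\varepsilon$.

(b) Let $q=\lceil D/(6k)\rceil$ and $M=kq$. Since $D\ge3k$, we have $D/6\le M\le D/2$. Each block has $k$ constraints. Each of them contains the large element and its own $q$ small elements. In each constraint, the large element adds $1-\eta$ to the cost, and $j\ge1$ small elements together add $2\eta(1+(1-\alpha)(j-1))$.

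The extended curvature is at most $\alpha$, and the headroom is $\eta$ because $2\eta\le1-\eta$. All $q$ small elements cost at most $2\eta+1/3\le1$. The large element together with a small one costs $1+\eta$. So we have an $(M,0)$-block. With $b=4$, the bound (9) is at most $12\ln(1+2D)/(\lambda D)+o(1)$.

(c) Give each block one knapsack constraint, in which the large element costs $1$ and each small element costs $1/M$. This is an $(M,0)$-block. Take $b=4$ and $R=\lceil M^\varepsilon\rceil$, and let $M\to\infty$. Then $n=\Theta(M^{1+\varepsilon})$ and $|S|=\Theta(M^{2+\varepsilon})$, and $p_0$ decays faster than any inverse polynomial. For polynomial $Q$, the bound (9) is $O(\ln M/M)$. For large $M$ this is below both $n^{-1+\varepsilon}$ and $|S|^{-1/2+\varepsilon}$. ∎

## Appendix C. Proof of Theorem 4

For every $\varepsilon'>0$, it is NP-hard to approximate the maximum independent set of an $\ell$-vertex graph within ratio $\ell^{-1+\varepsilon'}$ [23]. Take a graph with vertices $0,\dots,\ell-1$, nonempty edge set $E$, and maximum independent set $I^\star$.

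*The system.* Fix an integer $s$ such that $\rho_0=s^{-2}$ satisfies $1/(1+2\rho_0)\ge\gamma$. Put $p=1+\rho_0\ell$ and $q=\ell|E|$. The state has one coordinate for each edge and one further coordinate, labelled $0$. Let $\mathbf 1$ be the all-ones vector, and let $e_0$ be the unit vector of coordinate $0$. Set

$$\operatorname{Cov}(z_0)=(I+p\mathbf 1\mathbf 1^\top)^{-1},\qquad F_j=I\ \ (j<\ell-1),\qquad F_{\ell-1}=e_0\mathbf 1^\top .$$

The process noise has covariance $\epsilon_0I$, where $0<\epsilon_0\le1/\ell$ is chosen below.

Each sensor measures one coordinate with gain $1/s$. At time $j<\ell$ there is one large sensor of cost $1$ for coordinate $0$. For each edge $e$ incident to vertex $j$, there are also $q$ small sensors of cost $1/(q\ell)$ for coordinate $e$. Every budget is $1$. So at each time all small sensors can be used together, while the large sensor can only be used alone. There are no sensors at time $\ell$. Sensors with zero gain may be added if every time step must have the same number.

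Every measured coordinate has variance at most $1+\ell\epsilon_0\le2$. By Proposition 1, $f_s$ has submodularity ratio at least $\gamma$.

*The objective.* Let $n_e$ be the number of sensors in $A$ that measure coordinate $e$, and put

$$\kappa(A)=\Big(\sum_{e\in E\cup\{0\}}\frac1{1+\rho_0n_e}\Big)^{-1}.$$

Suppose first that $\epsilon_0=0$. The posterior precision of $z_0$ is $\operatorname{diag}(1+\rho_0n_e)+p\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula, the mean square error for $z_\ell=e_0\mathbf 1^\top z_0$ is $1/(p+\kappa(A))$. The error reduction is then

$$f^0(A)=\frac{\kappa(A)-\kappa(\emptyset)}{(p+\kappa(A))(p+\kappa(\emptyset))}.$$

Since $\kappa(\emptyset)\le1$ and $\kappa(\emptyset)\le\kappa(A)\le p$, we have $(\kappa(A)-1)/4\le p^2f^0(A)\le\kappa(A)$.

Now let $\epsilon_0>0$. The last noise vector $u_{\ell-1}$ adds the same amount to the error of every schedule, so it does not affect $f_s$. The joint covariance of $\mathbf 1^\top z_{\ell-1}$ and all sensor outputs has the form $\Sigma^0+\epsilon_0\Sigma^1$, where $\Sigma^0\succ0$ and $\Sigma^1\succeq0$ are rational and computable in polynomial time. Choose

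$$\epsilon_0=\frac1{p\,\ell\,\big(1+\operatorname{Tr}((\Sigma^0)^{-1}\Sigma^1)\big)} .$$

The joint covariance then lies between $\Sigma^0$ and $(1+1/p)\Sigma^0$. A Gaussian conditional variance is the minimum, over linear predictors, of a quadratic form in this covariance. So each conditional variance of $\mathbf 1^\top z_{\ell-1}$ grows by a factor between $1$ and $1+1/p$, and hence by an amount in $[0,1/p^2]$. Thus $|f_s-f^0|\le1/p^2$, and

$$\frac{\kappa(A)-5}4\le p^2f_s(A)\le\kappa(A)+1. \tag{13}$$

*From independent sets to schedules.* Use the large sensor at the times in $I^\star$ and all small sensors at the other times. Then $n_0=|I^\star|$. Every edge has an endpoint outside $I^\star$, so $n_e\ge q$ for all $e\in E$. Hence
$$\frac1{\kappa(A)}\le\frac1{\rho_0|I^\star|}+\frac{|E|}{\rho_0q}\le\frac2{\rho_0|I^\star|}.$$
By (13), $p^2f^\star\ge\rho_0|I^\star|/8-5/4$.

*From schedules to independent sets.* Let $A$ be feasible, and let $V_A$ be the set of times at which it uses the large sensor. If $V_A$ contains both endpoints of an edge $e$, then $n_e=0$ and $\kappa(A)\le1$. Otherwise $V_A$ is independent and $\kappa(A)\le1+\rho_0|V_A|$. Let $I'$ be $V_A$ if it is independent and nonempty, and a single vertex otherwise. In all cases (13) gives $p^2f_s(A)\le\rho_0|I'|+2$.

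A schedule with $f_s(A)\ge\ell^{-1+\varepsilon}f^\star$ therefore yields an independent set $I'$ with

$$\rho_0|I'|+\tfrac{13}4\ge\tfrac18\,\rho_0\,\ell^{-1+\varepsilon}|I^\star| .$$

Since $|I'|\ge1$ and $\rho_0$ is a constant, $|I'|\ge\ell^{-1+\varepsilon/2}|I^\star|$ for all large $\ell$. The theorem follows from [23]. ∎
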